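# Which Souslin Type Sets Force Terminality?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complete type structure with compact type sets and continuous belief maps is terminal: it generates every hierarchy of conditional beliefs (Friedenberg 2010, De Vito 2023). We hold the type sets fixed, let the belief maps vary, and ask which sets of hierarchies can arise. The setting has two players, metrizable Souslin spaces and countably many conditioning events. First, suppose that some conditioning event has more than one point. Then, among the type sets that carry a complete and continuous structure, only the compact ones force terminality. Second, suppose that the union of two overlapping conditioning events of a player is again a conditioning event, as with ordinary beliefs. Then non-compact type sets impose no restriction at all. If they carry one complete and continuous structure, they carry one with exactly the same hierarchies as any prescribed complete Souslin structure.

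**Keywords:** Conditional Probability Systems, Type Structures, Completeness, Terminality, Compactness.

## 1 Introduction

Epistemic characterizations of solution concepts often require a model that excludes no belief. For sequential games, the relevant objects are hierarchies of conditional probability systems (Battigalli and Siniscalchi 1999), and the models are type structures. A structure is *complete* (Brandenburger 2003) if every conditional belief about the primitive uncertainty and the co-player's type is held by some type. It is *terminal* if every hierarchy is generated by some type.

De Vito (2023), extending Friedenberg (2010), proves that a complete structure with continuous belief maps is terminal when its type sets are compact. He illustrates the result with two recipes. In the first, for compact primitive uncertainty and clopen conditioning events, the type sets are copies of the Cantor space. Any continuous surjective belief maps then give a terminal structure. In the second, which follows Brandenburger et al. (2008), the type sets are copies of the Baire space. Continuous surjections always exist, but terminality is not guaranteed. He also observes that, for general conditioning events, compact type sets may be unavailable.

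Both recipes choose the type sets first and leave the belief maps unspecified. So we ask: *given the type sets, which sets of hierarchies can complete and continuous belief maps generate?* We work in De Vito's framework, with Souslin type sets that carry at least one complete and continuous structure. The answer has two parts.

(i) Suppose that some conditioning event has more than one point. Then all complete and continuous structures on the type sets are terminal *if and only if* the type sets are compact. If they are not compact, any countable set of hierarchies can be omitted (Theorem 1).

(ii) Suppose that each player's conditioning events are closed under unions of overlapping pairs. If the type sets are not compact, then the hierarchies of *any* complete Souslin structure can be reproduced on them exactly (Theorem 2 and Proposition 1).

Thus, under the assumption in (ii), there is no intermediate case. The type sets either force all hierarchies to be present or say nothing about which ones are. For example, in a finite game with ordinary beliefs, any strict Nash equilibrium can be made the only prediction of rationality and common belief in rationality, by complete and continuous belief maps on any such non-compact type sets (Corollary 2).

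The closest earlier work is Friedenberg and Keisler (2021). They construct a complete ordinary structure that is not terminal and has no state of rationality and common belief in rationality. Catonini and De Vito (2023) give a continuous example of this kind for lexicographic beliefs. These examples show that completeness alone is insufficient. Our results cover every admissible choice of Souslin type sets and, in (ii), identify all the possible failures of terminality. For lexicographic beliefs, Keisler and Lee (2011) fix types and beliefs and vary the topology, which is the opposite of our exercise.

The proof of (i) uses a rank that decreases along chains of beliefs, in the spirit of Friedenberg and Keisler's example. The proof of (ii) builds the desired structure on a closed copy of the Baire space and extends it by the method of Dugundji (1951). The difficulty is that the extension creates new types, and completeness requires all beliefs about them to have been provided already. We prepare for countably many partial extensions at once, and only afterwards decide which ones are used.

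## 2 Preliminaries

All spaces are separable and metrizable, and carry their Borel $\sigma$-algebras. We write $\mathcal N:=\mathbb N^{\mathbb N}$ for the Baire space. A **Souslin space** is a continuous image of $\mathcal N$; in particular, it is non-empty. Countable products, countable topological sums and non-empty Borel subsets of Souslin spaces are Souslin. So is the image of a Borel map between Souslin spaces. Souslin subspaces are universally measurable.

We use two classical results (Kechris 1995, Theorems 21.18 and 7.7).

* **Hurewicz's theorem**, in the form due to Kechris and Saint Raymond: a Souslin space that is not $\sigma$-compact contains a closed copy of $\mathcal N$.
* **The Alexandrov–Urysohn theorem**: a non-empty zero-dimensional Polish space whose compact subsets have empty interior is homeomorphic to $\mathcal N$.

The set $\Delta(X)$ of Borel probability measures on $X$ has the topology of weak convergence. It has a compatible metric with convex balls, namely $\sum_n2^{-n}|\int f_n\,dp-\int f_n\,dq|$ for suitable continuous $f_n:X\to[0,1]$. If $X\subseteq Y$ are Souslin, we identify $\Delta(X)$ with the subspace of $\Delta(Y)$ of measures concentrated on $X$.

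The next lemma is the construction of Dugundji (1951).

**Lemma 1.** *Let $M$ be a non-empty, closed, proper subset of a separable metric space $(T,d)$. There are a locally finite continuous partition of unity $(\lambda^k)_{k\ge1}$ on $T\setminus M$ and points $m^k\in M$ with the following property. If $t_n\in T\setminus M$, $t_n\to m\in M$ and $\lambda^{k_n}(t_n)>0$, then $k_n\to\infty$ and $m^{k_n}\to m$.*

*Proof.* Cover $T\setminus M$ by a sequence of open balls $U^k$ with centers $x^k\notin M$ and radii $r^k:=d(x^k,M)/2$. Take a locally finite partition of unity with $\lambda^k=0$ outside $U^k$. Choose $m^k\in M$ with $d(x^k,m^k)<3r^k$. For $t\in U^k$ we have $d(t,M)\ge r^k>0$ and $d(t,m^k)\le4d(t,M)$. Both conclusions follow. ∎

In particular, a continuous map $f:M\to\Delta(X)$ extends continuously to $T$, by the formula $\sum_k\lambda^k(t)f(m^k)$.

## 3 Conditional probability systems

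There are two players, $I:=\{1,2\}$, and $j$ denotes the co-player of $i$. Throughout, we fix a Souslin space $S$ of primitive uncertainty. For each $i$ we fix a non-empty countable family $\mathcal B_i$ of non-empty Borel subsets of $S$, the **conditioning events**. We call these data **non-trivial** if some member of $\mathcal B_1\cup\mathcal B_2$ has at least two points.

**Definition 1.** Let $X$ be a Souslin space. A **conditional probability system** (**CPS**) of player $i$ on $S\times X$ is an array $\mu=(\mu(\cdot|B))_{B\in\mathcal B_i}$ in $\Delta(S\times X)^{\mathcal B_i}$ such that:

(i) $\mu(B\times X|B)=1$ for all $B\in\mathcal B_i$;

(ii) $\mu(E|C)=\mu(B\times X|C)\,\mu(E|B)$ whenever $B\subseteq C$ are in $\mathcal B_i$ and $E\subseteq B\times X$ is Borel.

Condition (ii) is the **chain rule**. We abbreviate the space $\Delta^{\mathcal B_i}(S\times X)$ of these arrays, with the product topology, by $F_i(X)$. For a Borel map $f:X\to Y$, let $F_if:F_i(X)\to F_i(Y)$ push each measure forward under $(\mathrm{Id}_S,f)$. The following facts hold for Souslin $X$ and $Y$ (De Vito 2023, Lemmas 1–3).

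* **(F1)** $F_i(X)$ is Souslin. The map $F_if$ is Borel, and it is continuous if $f$ is.
* **(F2)** If $f$ is surjective, so is $F_if$.

**Lemma 2.** *Let $X$ be a Souslin space.*

(i) *If $B\in\mathcal B_i$ and $p\in\Delta(B\times X)$, then $\mu(\cdot|B)=p$ for some $\mu\in F_i(X)$.*

(ii) *A convex combination of two CPSs with the same marginal CPS on $S$ is a CPS.*

(iii) *Let $Z$ be the limit of an inverse sequence $(Z^n)$ of Souslin spaces with continuous surjective bonding maps. Then taking marginals is a homeomorphism from $F_i(Z)$ onto the inverse limit of the spaces $F_i(Z^n)$.*

*Proof.* (i) List $p$ first, followed by a Dirac measure in $C\times X$ for each $C\in\mathcal B_i$. To define $\mu(\cdot|C)$, condition on $C\times X$ the first measure in the list that gives this set positive probability. If $C'\subseteq C$, then either both events use the same measure or $\mu(C'\times X|C)=0$. The chain rule holds in both cases.

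(ii) Once the numbers $\mu(B\times X|C)$ are fixed, the chain rule is linear.

(iii) The space $S\times Z$ is a closed subspace of $\prod_n(S\times Z^n)$. For single measures, bijectivity is Kolmogorov's extension theorem, which applies because Borel probability measures on Souslin spaces are Radon (Bogachev 2007, Sections 7.4 and 7.7). The bijection is a homeomorphism because weak convergence on a countable product is equivalent to weak convergence of the finite-dimensional marginals.

Conditions (i) and (ii) of Definition 1 pass to the limit. For the chain rule, note that the measures $\mu(\cdot\cap(B\times Z)|C)$ and $\mu(B\times Z|C)\mu(\cdot|B)$ are equal as soon as their marginals on every $S\times Z^n$ are equal. ∎

Fix once and for all some $B_i^0\in\mathcal B_i$. For $\mu\in F_i(X)$, let $\widehat\mu$ be the marginal of $\mu(\cdot|B_i^0)$ on $X$. By Lemma 2(i), $\mu\mapsto\widehat\mu$ is a continuous surjection from $F_i(X)$ onto $\Delta(X)$.

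**Definition 2.** The family $\mathcal B_i$ is **union stable** if $B\cup C\in\mathcal B_i$ whenever $B,C\in\mathcal B_i$ and $B\cap C\ne\emptyset$.

This covers ordinary beliefs, where $\mathcal B_i=\{S\}$, and all families closed under finite unions. It also covers families in which any two members are nested or disjoint. One example is the family of sets of strategy profiles that reach the information sets of player $i$, in a game with perfect recall and no chance moves. The projections of these sets on the co-player's strategies need not form a union stable family.

A **prior** of player $i$ is a measure $p\in\Delta(S\times X)$ with $p(B\times X)>0$ for all $B\in\mathcal B_i$. Priors exist because $\mathcal B_i$ is countable. A prior induces the CPS $[p]:=(p(\cdot|B\times X))_{B\in\mathcal B_i}$. For a finite convex combination of priors,

$$
\Big[\sum_k\lambda^kp^k\Big](\cdot|B)=\sum_k\frac{\lambda^kp^k(B\times X)}{\sum_l\lambda^lp^l(B\times X)}\,[p^k](\cdot|B).\tag{3.1}
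$$

The next lemma adapts the approximation argument of Myerson (1986).

**Lemma 3.** *Let $\mathcal B_i$ be union stable, and let $A$ be a dense subset of a Souslin space $X$. Consider the priors $p$ concentrated on $S\times A'$ for some finite $A'\subseteq A$. The corresponding CPSs $[p]$ are dense in $F_i(X)$.*

*Proof.* Let $\mu\in F_i(X)$. There are finitely valued Borel maps $f_n:X\to A$ that converge pointwise to the identity. By dominated convergence, $F_if_n(\mu)\to\mu$. So we may assume that $X=A$ is finite.

It suffices to approximate $\mu$ on a finite subfamily $\mathcal C_0\subseteq\mathcal B_i$. After adding all members of $\mathcal B_i$ that are unions of its members, $\mathcal C_0$ is finite and union stable. Given a non-empty, finite, union stable family $\mathcal C_l$, put

$$
q_l:=\sum_{C\text{ maximal in }\mathcal C_l}\mu(\cdot|C),\qquad
\mathcal C_{l+1}:=\{B\in\mathcal C_l:q_l(B\times X)=0\}.
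$$

The maximal members of $\mathcal C_l$ are pairwise disjoint. The family $\mathcal C_{l+1}$ is union stable and strictly smaller than $\mathcal C_l$. Hence $\mathcal C_L=\emptyset$ for some $L$. Let $q_L$ be any prior, and let $p_\varepsilon$ be the prior proportional to $\sum_{l\le L}\varepsilon^lq_l$.

Take $B\in\mathcal C_l\setminus\mathcal C_{l+1}$, and let $C$ be the maximal member of $\mathcal C_l$ that contains it. On $B\times X$, the measures $q_0,\dots,q_{l-1}$ vanish, while $q_l$ is non-zero and agrees with $\mu(\cdot|C)$. The chain rule gives $[p_\varepsilon](\cdot|B)\to\mu(\cdot|B)$ as $\varepsilon\to0$. ∎

## 4 Type structures and hierarchies of conditional beliefs

### 4.1 Type structures

**Definition 3.** A (Souslin) **type structure** on a pair $(T_1,T_2)$ of Souslin spaces is a pair of Borel **belief maps** $\beta_i:T_i\to F_i(T_j)$. It is **continuous** if both maps are continuous, and **complete** if both are surjective. The pair $(T_1,T_2)$ is **admissible** if it carries a complete and continuous structure.

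Admissible pairs are of two very different kinds.

**Proposition 1.** *If $(T_1,T_2)$ is admissible, then either both spaces are compact or neither is $\sigma$-compact.*

*Proof.* First, $\Delta(\mathbb N)$ is not $\sigma$-compact. Indeed, let $C_1,C_2,\dots$ be compact subsets of it. By Dini's theorem, applied to tail probabilities, there are $k_n$ with $p(\{k_n\})<2^{-n}$ for all $p\in C_n$. Then $\sum_{n\ge1}2^{-n}\delta_{k_n}$ lies in no $C_n$.

Let $\beta$ be complete and continuous, and suppose that $T_j$ is not compact. Then $T_j$ contains a closed copy of $\mathbb N$, so $\Delta(T_j)$ contains a closed copy of $\Delta(\mathbb N)$. The map $t\mapsto\widehat{\beta_i(t)}$ sends $T_i$ continuously onto $\Delta(T_j)$. Hence $T_i$ is not $\sigma$-compact. Exchanging the players, neither is $T_j$. ∎

### 4.2 The canonical space of hierarchies

We recall what we need from De Vito (2023, Sections 4 and 5). Let $H_i^n$ be the space of coherent $n$-tuples of conditional beliefs of player $i$, with $H_i^0$ a singleton. Let $H_i$ be the space of coherent hierarchies $x=(\mu^1,\mu^2,\dots)$, where $\mu^{n+1}\in F_i(H_j^n)$. These spaces are Souslin. There is a **canonical homeomorphism**

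$$\beta_i^{\mathrm c}:H_i\to F_i(H_j),$$

and $\beta_i^{\mathrm c}(x)$ is the unique CPS whose marginal on $S\times H_j^n$ is $\mu^{n+1}$ for all $n\ge0$.

If some member of $\mathcal B_i$ has two points, then $H_i^1=\Delta^{\mathcal B_i}(S)$ has the cardinality of the continuum, by Lemma 2(i). If the data are trivial, each $H_i$ is a singleton.

The **hierarchy maps** $h_i:T_i\to H_i$ of a type structure are defined recursively. Writing $h_j^n$ for the first $n$ coordinates of $h_j$, the $(n+1)$-th coordinate of $h_i(t)$ is $F_ih_j^n(\beta_i(t))$. These maps are Borel, and they are continuous if the structure is. We call $(h_1(T_1),h_2(T_2))$ the **range** of the structure. The structure is **terminal** if and only if its range is $(H_1,H_2)$ (De Vito 2023, Proposition 2).

The following characterization is standard.

**Lemma 4.** *Borel maps $g_i:T_i\to H_i$ are the hierarchy maps of a type structure if and only if*

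$$\beta_i^{\mathrm c}\circ g_i=F_ig_j\circ\beta_i\quad\text{for each }i\in I.\tag{4.1}$$

*Proof.* Compare the marginals of the two sides on $S\times H_j^n$. They agree exactly when the $(n+1)$-th coordinate of $g_i(t)$ is $F_ig_j^n(\beta_i(t))$. This is the recursion that defines the hierarchy maps. ∎

Each type structure defines a Markov chain on $T_1\sqcup T_2$, its **belief chain**, which moves from $t\in T_i$ according to $\widehat{\beta_i(t)}$. By (4.1), the hierarchy maps send the belief chain started at $t$ to the belief chain of the canonical structure started at $h_i(t)$.

## 5 Balanced pairs

For a Borel or Souslin set $E\subseteq H_j$, let

$$\Phi_i(E):=\{x\in H_i:\beta_i^{\mathrm c}(x)(S\times E|B)=1\text{ for all }B\in\mathcal B_i\}.$$

These are the hierarchies that fully believe $E$.

**Definition 4.** A pair $K=(K_1,K_2)$ of Souslin sets $K_i\subseteq H_i$ is **balanced** if $K_i=\Phi_i(K_j)$ for each $i\in I$.

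Equivalently, $\beta_i^{\mathrm c}$ maps $K_i$ homeomorphically onto $F_i(K_j)$.

**Proposition 2.** *The range of a complete Souslin type structure is balanced.*

*Proof.* The sets $K_i:=h_i(T_i)$ are Souslin. By (4.1), completeness and (F2), we have $\beta_i^{\mathrm c}(K_i)=F_ih_j(F_i(T_j))=F_i(K_j)$. ∎

The usual common-belief iteration produces many balanced pairs.

**Lemma 5.** *Let $A_i\subseteq H_i$ be Borel sets with $\Phi_i(A_j)\subseteq A_i$ for each $i$. Suppose that $(A_1,A_2)$ contains the range of some type structure. Then there is a balanced pair that contains this range and is contained in $(A_1,A_2)$.*

*Proof.* Put $A_i^0:=A_i$ and $A_i^{n+1}:=\Phi_i(A_j^n)$. These sets are Borel and decrease with $n$. By (4.1) and induction, they contain the given range. The operator $\Phi_i$ commutes with countable intersections, so the sets $K_i:=\bigcap_nA_i^n$ form a balanced pair. ∎

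The next lemma represents a balanced pair on the Baire space. It also provides all beliefs about an arbitrary auxiliary space $Y_j$, whose points are labelled by hierarchies. The proof is an inverse limit construction, as in Mertens and Zamir (1985), with a fresh Baire cover at each stage.

**Lemma 6.** *Let $K$ be balanced. For each $i$, let $Y_i$ be Souslin and let $\eta_i:Y_i\to K_i$ be a continuous surjection. Then there are spaces $P_i$ homeomorphic to $\mathcal N$ and continuous surjections*

$$\gamma_i:P_i\to K_i,\qquad b_i:P_i\to F_i(Z_j),$$

*where $Z_j:=\{(m,y)\in P_j\times Y_j:\gamma_j(m)=\eta_j(y)\}$, such that*

$$\beta_i^{\mathrm c}\circ\gamma_i=F_i\zeta_j\circ b_i,\qquad\text{with }\zeta_j(m,y):=\gamma_j(m).\tag{5.1}$$

*Proof.* Let $P_i^n:=\mathcal N$ for $n\ge0$. We define continuous surjections $\gamma_i^n:P_i^n\to K_i$ recursively, and we put

$$Z_i^0:=K_i,\qquad Z_i^{n+1}:=\{(m,y)\in P_i^n\times Y_i:\gamma_i^n(m)=\eta_i(y)\}.$$

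Along with them we define continuous surjections $\sigma_i^n:Z_i^{n+1}\to Z_i^n$ and continuous maps $b_i^n:P_i^n\to F_i(Z_j^n)$.

Choose any continuous surjection $\gamma_i^0$. Put $\sigma_i^0(m,y):=\gamma_i^0(m)$ and $b_i^0:=\beta_i^{\mathrm c}\circ\gamma_i^0$. Since $K$ is balanced, $b_i^0$ maps onto $F_i(Z_j^0)$.

Given stage $n$ for both players, consider the closed set

$$E_i^n:=\{(m,\mu)\in P_i^n\times F_i(Z_j^{n+1}):F_i\sigma_j^n(\mu)=b_i^n(m)\}.$$

By (F2) it projects onto $P_i^n$, and by (F1) it is Souslin. Choose a continuous surjection

$$(q_i^n,b_i^{n+1}):P_i^{n+1}\to E_i^n.$$

Then $q_i^n$ is surjective. So are $\gamma_i^{n+1}:=\gamma_i^n\circ q_i^n$ and $\sigma_i^{n+1}(m,y):=(q_i^n(m),y)$.

Let $P_i$ be the inverse limit of $(P_i^n,q_i^n)$. It is a closed subset of $\mathcal N^{\mathbb N}$ and projects onto each $P_i^n$. Every non-empty open subset of $P_i$ contains the preimage of a non-empty open subset of some $P_i^n$, so it lies in no compact set. By the Alexandrov–Urysohn theorem, $P_i$ is homeomorphic to $\mathcal N$.

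For $m=(m_n)_{n\ge0}\in P_i$, put $\gamma_i(m):=\gamma_i^0(m_0)$. The space $Z_j$ is then the inverse limit of $(Z_j^n,\sigma_j^n)$. By the definition of $E_i^n$, the CPSs $b_i^n(m_n)$ are consistent. By Lemma 2(iii), they are the marginals of a unique $b_i(m)\in F_i(Z_j)$, which depends continuously on $m$. The marginal for $n=0$ gives (5.1).

Finally, let $\mu\in F_i(Z_j)$ have marginals $\mu_n$. Choose $m_0$ with $b_i^0(m_0)=\mu_0$. If $b_i^n(m_n)=\mu_n$, then $(m_n,\mu_{n+1})\in E_i^n$, and we let $m_{n+1}$ be a preimage of this pair. The resulting $m\in P_i$ satisfies $b_i(m)=\mu$. ∎

## 6 Main results

**Theorem 1.** *Suppose that the data are non-trivial, and let $(T_1,T_2)$ be an admissible pair of Souslin spaces. The following are equivalent:*

(i) *$T_1$ and $T_2$ are compact;*

(ii) *every complete and continuous structure on $(T_1,T_2)$ is terminal.*

*If (i) fails, then for every countable set $C\subseteq H_1\sqcup H_2$ there is a complete and continuous structure on $(T_1,T_2)$ that generates no member of $C$.*

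**Theorem 2.** *Suppose that $\mathcal B_1$ and $\mathcal B_2$ are union stable. Let $T_1$ and $T_2$ be Souslin spaces, neither of which is $\sigma$-compact. Then the ranges of the complete and continuous structures on $(T_1,T_2)$ are exactly the balanced pairs. In particular, every complete Souslin structure has the same range as some complete and continuous structure on $(T_1,T_2)$.*

By Proposition 1, every admissible pair that is not compact satisfies the hypothesis on the type sets in Theorem 2.

### 6.1 Proof of Theorem 1

That (i) implies (ii) is Theorem 1(ii) of De Vito (2023). It remains to prove the last assertion. Suppose that (i) fails, and fix a complete and continuous structure $\beta$ on $(T_1,T_2)$, with first-order maps $h_i^1$.

**Step 1: every belief at every rank.** By Proposition 1 and Hurewicz's theorem, $T_i$ contains a closed copy $N_i$ of $\mathcal N$. Partition $N_i$ into relatively clopen copies $N_i^1,N_i^2,\dots$ of $\mathcal N$. Choose a continuous map $\kappa_i:N_i\to T_i$ that sends each $N_i^n$ onto $T_i$. By the remark after Lemma 1, the map $z\mapsto\delta_{\kappa_i(z)}$ has a continuous extension $G_i:T_i\to\Delta(T_i)$. By Tietze's theorem, there is a continuous $v_i:T_i\to[1,\infty)$ equal to $n$ on $N_i^n$.

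For $t\in T_i$ define

$$
\alpha_i(t)(\cdot|B):=\int\big(\delta_s\otimes G_j(z)\big)\;\beta_i(t)(d(s,z)|B),\qquad
\ell_i(t):=\Big(\int\frac1{v_j}\,d\widehat{\beta_i(t)}\Big)^{-1}.
$$

The array $\alpha_i(t)$ has marginal $h_i^1(t)$ on $S$. It inherits the chain rule from $\beta_i(t)$, because for $E\subseteq B\times T_j$ the function $(s,z)\mapsto(\delta_s\otimes G_j(z))(E)$ vanishes outside $B\times T_j$. The map $(s,z)\mapsto\delta_s\otimes G_j(z)$ is continuous, so $\alpha_i:T_i\to F_i(T_j)$ is continuous. The **rank** $\ell_i:T_i\to[1,\infty)$ is also continuous.

These maps have the following property:

$$\text{for all }\mu\in F_i(T_j)\text{ and }n\ge1,\text{ some }t\in T_i\text{ has }\alpha_i(t)=\mu\text{ and }\ell_i(t)=n.\tag{6.1}$$

Indeed, (F2) gives $\mu'\in F_i(N_j^n)$ with $F_i\kappa_j(\mu')=\mu$, and completeness gives $t$ with $\beta_i(t)=\mu'$.

**Step 2: a first-order belief that $C$ ignores.** By non-triviality, we may assume that $H_1^1$ is uncountable. Call a type or hierarchy of player 1 a $\nu$**-point** if its first-order belief is $\nu$.

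Start the canonical belief chain at some $x\in C$. For each time $n\ge0$, there are only countably many $\nu$ for which the chain is at a $\nu$-point with positive probability. Since $C$ is countable, we can fix $\nu\in H_1^1$ such that, from every $x\in C$, the chain almost surely never visits a $\nu$-point.

Choose $t_1^*\in T_1$ with $h_1^1(t_1^*)=\nu$. Using (6.1), choose $t_2^*\in T_2$ with $\widehat{\alpha_2(t_2^*)}=\delta_{t_1^*}$.

**Step 3: the new belief maps.** Put

$$
w_i(t):=\min\Big\{1,\int\big(\ell_i(t)-1-\ell_j(z)\big)^+\,\widehat{\alpha_i(t)}(dz)\Big\},
$$

$$
\beta_i'(t):=w_i(t)\,\alpha_i(t)+(1-w_i(t))\,\big(h_i^1(t)\otimes\delta_{t_j^*}\big).
$$

By Lemma 2(ii), $\beta_i'(t)$ is a CPS, and its marginal on $S$ is $h_i^1(t)$. The integrand in $w_i$ is bounded and continuous in $z$, and it is $1$-Lipschitz in the number $\ell_i(t)$. Hence $w_i$ and $\beta_i'$ are continuous.

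Given $\mu\in F_i(T_j)$, take $n$ so large that $\int(n-1-\ell_j)^+\,d\widehat\mu\ge1$, and take $t$ as in (6.1). Then $w_i(t)=1$ and $\beta_i'(t)=\mu$. So $\beta'$ is complete.

We claim that, from every type, the belief chain of $\beta'$ reaches $t_1^*$ with positive probability. Note that it moves from $t_2^*$ to $t_1^*$ with probability one. We prove the claim for types of rank less than $n$, by induction on $n$. The case $n=1$ is vacuous. Let $\ell_i(t)<n+1$.

* If $w_i(t)<1$, the chain moves to $t_j^*$ with positive probability.
* If $w_i(t)=1$, it moves with positive probability to a type of rank less than $\ell_i(t)-1<n$, and the inductive hypothesis applies.

The type $t_1^*$ is a $\nu$-point of $\beta'$. So the canonical chain, started at any hierarchy generated by $\beta'$, visits a $\nu$-point with positive probability. By Step 2, no such hierarchy belongs to $C$. ∎

### 6.2 Proof of Theorem 2

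Ranges of complete structures are balanced by Proposition 2. Conversely, fix a balanced pair $K$.

**Step 1: menus of priors.** By Hurewicz's theorem, $T_i$ contains a closed copy of $\mathcal N\cong\mathcal N\times\mathcal N$. A slice of this product is a closed, nowhere dense set $M_i\subseteq T_i$ homeomorphic to $\mathcal N$. Fix $o_i\in M_i$ and $c_i\in K_i$.

Let $(\lambda_i^k,m_i^k)_{k\ge1}$ be given by Lemma 1 for $M_i\subseteq T_i$. For $k\ge0$ put

$$W_i^k:=\{t\in T_i\setminus M_i:\lambda_i^l(t)=0\text{ for all }l>k\},\qquad V_i^k:=W_i^k\cup\{o_i\}.$$

The sets $W_i^k$ are Borel and increasing, and $W_i^0=\emptyset$. Every point of $T_i\setminus M_i$ has a neighborhood contained in one of them.

The set $T_j\setminus M_j$ is dense. So, by Lemma 3 and separability, there are priors $p_i^0,p_i^1,\dots$ of player $i$ on $S\times T_j$ such that:

* $p_i^0$ is concentrated on $S\times\{o_j\}$;
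* each $p_i^l$ with $l\ge1$ is concentrated on $S\times A$ for some finite $A\subseteq T_j\setminus M_j$;
* the CPSs $[p_i^l]$ are dense in $F_i(T_j)$.

For $k\ge1$ define the **menu**

$$D_i^k:=\{p_i^l:l\le k,\ p_i^l(S\times V_j^{k-1})=1\}.$$

The menus are finite, non-empty and increasing, and every $p_i^l$ eventually belongs to them.

**Step 2: plans.** A **plan** of length $k\in\{0,1,\dots,\infty\}$ is a choice $a$ of priors $a_i^l\in D_i^l$, for both players and all integers $1\le l\le k$. We write $|a|$ for the length of $a$, and $a|k$ for its initial segment of length $k$. There are countably many finite plans.

A plan $a$ of finite length $k\ge1$ proposes beliefs for the types in $W_i^k$:

$$\beta_i^a(t):=\Big[\sum_{l\le k}\lambda_i^l(t)\,a_i^l\Big].$$

By (3.1), $\beta_i^a$ is a continuous map from $W_i^k$ into $F_i(A)$, for some finite set $A\subseteq V_j^{k-1}$. Any longer plan that extends $a$ proposes the same beliefs on $W_i^k$.

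A plan of finite length $k$ also proposes hierarchies $g_i^a:V_i^k\to K_i$. We define them by induction on $k$. Put $g_i^a(o_i):=c_i$, and define $g_i^a(t)$ for $t\in W_i^k$ by

$$\beta_i^{\mathrm c}(g_i^a(t))=F_ig_j^{a|k-1}\big(\beta_i^a(t)\big).\tag{6.2}$$

The right-hand side lies in $F_i(K_j)$. Since $K$ is balanced, $g_i^a(t)\in K_i$. Only the values of $g_j^{a|k-1}$ on the finite set $A$ enter (6.2), so $g_i^a$ is continuous on $W_i^k$.

Moreover, $g_i^a$ extends $g_i^{a|k-1}$. This is clear for $k=1$. For $k\ge2$ and $t\in W_i^{k-1}$, the CPS $\beta_i^a(t)=\beta_i^{a|k-1}(t)$ is concentrated on $S\times V_j^{k-2}$. On $V_j^{k-2}$, the maps $g_j^{a|k-1}$ and $g_j^{a|k-2}$ agree by induction.

**Step 3: preparing for all plans.** Form the topological sum

$$Y_i:=K_i\ \sqcup\bigsqcup_{a\text{ finite}}\big(\{a\}\times W_i^{|a|}\big).$$

Define $\eta_i:Y_i\to K_i$ as the identity on $K_i$, and by $\eta_i(a,t):=g_i^a(t)$ on the other summands. Then $Y_i$ is Souslin and $\eta_i$ is a continuous surjection.

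Lemma 6 yields $P_i$, $\gamma_i$, $Z_i$, $\zeta_i$ and $b_i$. The Baire space is homogeneous and $\gamma_i$ is surjective. So we may identify $P_i$ with $M_i$ by a homeomorphism in such a way that $\gamma_i(o_i)=c_i$.

For a finite or infinite plan $a$, define $r_i^a:Z_i\to T_i$ by

$$
r_i^a(m,y):=\begin{cases}t&\text{if }y=(a',t)\text{ and }a'\text{ is an initial segment of }a,\\ m&\text{otherwise.}\end{cases}
$$

Thus a proposal that $a$ does not adopt is represented by a type in $M_i$ with the same label. The map $r_i^a$ is continuous, because the summands of $Y_i$ are clopen.

**Step 4: choosing the plan.** Fix a compatible metric $d_i$ on $F_i(T_j)$. We define one infinite plan $a$ recursively. Given $a|k-1$, put

$$\tau_i^k:=F_ir_j^{a|k-1}\big(b_i(m_i^k)\big),$$

and let $a_i^k$ minimize $d_i([p],\tau_i^k)$ over $p\in D_i^k$. The belief maps are

$$
\beta_i(t):=\begin{cases}F_ir_j^a\big(b_i(t)\big)&\text{if }t\in M_i,\\ \beta_i^{a|k}(t)&\text{if }t\in W_i^k\text{ for some }k\ge1.\end{cases}
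$$

**Step 5: continuity.** The map $\beta_i$ is continuous on the open set $T_i\setminus M_i$, and its restriction to $M_i$ is continuous. It remains to consider a sequence $t_n\in T_i\setminus M_i$ with $t_n\to m\in M_i$. We first show that

$$[a_i^{k_n}]\to\beta_i(m)\quad\text{for every choice of }k_n\text{ with }\lambda_i^{k_n}(t_n)>0.\tag{6.3}$$

By Lemma 1, $k_n\to\infty$ and $m_i^{k_n}\to m$. Hence $b_i(m_i^{k_n})\to b_i(m)$ and $\beta_i(m_i^{k_n})\to\beta_i(m)$.

Let $O^k\subseteq Z_j$ consist of the pairs whose second coordinate lies in $K_j$ or in the summand of a plan of length at most $k$. These sets are clopen and increase to $Z_j$. Moreover, $r_j^{a|k}=r_j^a$ on $O^k$. For fixed $k$ and $B\in\mathcal B_i$, weak convergence gives

$$\liminf_n\,b_i(m_i^{k_n})(S\times O^{k_n-1}|B)\ \ge\ b_i(m)(S\times O^k|B).$$

The right-hand side tends to one as $k\to\infty$. So the total variation distance between $\tau_i^{k_n}(\cdot|B)$ and $\beta_i(m_i^{k_n})(\cdot|B)$ tends to zero. It follows that $\tau_i^{k_n}\to\beta_i(m)$.

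By the choice of $a_i^{k_n}$,

$$d_i\big([a_i^{k_n}],\tau_i^{k_n}\big)\le d_i\big(\beta_i(m),\tau_i^{k_n}\big)+\min_{p\in D_i^{k_n}}d_i\big([p],\beta_i(m)\big).$$

The last term tends to zero, because the menus increase and their union induces a dense set of CPSs. This proves (6.3).

Now fix $B\in\mathcal B_i$ and a metric on $\Delta(S\times T_j)$ with convex balls. By (3.1), $\beta_i(t_n)(\cdot|B)$ is a convex combination of the finitely many measures $[a_i^k](\cdot|B)$ with $\lambda_i^k(t_n)>0$. Apply (6.3) to the index $k_n$ whose measure is farthest from $\beta_i(m)(\cdot|B)$. We obtain $\beta_i(t_n)(\cdot|B)\to\beta_i(m)(\cdot|B)$. So $\beta_i$ is continuous.

**Step 6: completeness.** The map $r_j^a$ is surjective. Indeed, a point $m\in M_j$ is the image of $(m,\gamma_j(m))$. A point $t\in W_j^k$ is the image of $(m,(a|k,t))$, for any $m$ with $\gamma_j(m)=g_j^{a|k}(t)$. By (F2) and the surjectivity of $b_i$, we get $\beta_i(M_i)=F_i(T_j)$.

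**Step 7: the range.** Define $g_i:T_i\to K_i$ by $g_i:=\gamma_i$ on $M_i$ and $g_i:=g_i^{a|k}$ on $W_i^k$. This map is well defined by Step 2, and it is Borel and surjective. It extends every $g_i^{a|k}$, since $\gamma_i(o_i)=c_i$.

For $t\notin M_i$, equation (4.1) is exactly (6.2). The definition of $Z_j$ gives $g_j\circ r_j^a=\zeta_j$. So for $t\in M_i$, by (5.1),

$$F_ig_j(\beta_i(t))=F_i\zeta_j(b_i(t))=\beta_i^{\mathrm c}(g_i(t)).$$

By Lemma 4, $g_1$ and $g_2$ are the hierarchy maps. Hence the range is $K$. ∎

### 6.3 Consequences and comments

We close with four comments.

First, Theorem 1 sharpens De Vito's observation that the compactness test can be vacuous. Suppose that some $B\in\mathcal B_i$ is not compact. By Lemma 2(i), in an admissible pair the space $T_i$ maps continuously onto $\Delta(B)$, which is not compact. So no admissible pair is compact. In such a model, no condition on Souslin type sets alone can turn completeness and continuity into a non-vacuous test for terminality.

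Second, complete structures on the same type sets can have no hierarchy in common. This happens even though each of them generates all finite-order beliefs (De Vito 2023, Theorem 1(i)).

**Corollary 1.** *Suppose that the data are non-trivial and that the hypotheses of Theorem 2 hold. Then $(T_1,T_2)$ carries a terminal, complete and continuous structure. It also carries continuum many complete and continuous structures, no two of which generate a common hierarchy.*

*Proof.* For the first claim, apply Theorem 2 to $(H_1,H_2)$.

For the second, we may assume that $H_1^1$ has the cardinality of the continuum. For $\nu\in H_1^1$, let $A_i^\nu$ be the set of $x\in H_i$ with the following property: almost surely, all but finitely many visits to $H_1$ of the canonical belief chain started at $x$ are $\nu$-points. These sets are Borel, and they are disjoint for distinct $\nu$. The Markov property gives $\Phi_i(A_j^\nu)\subseteq A_i^\nu$.

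The pair $(A_1^\nu,A_2^\nu)$ contains the range of any structure with one type per player in which player 1 has first-order belief $\nu$. Apply Lemma 5 and Theorem 2. ∎

Third, the choice of belief maps affects predictions. Take a finite two-player game with strategy sets $S_1$ and $S_2$. Let $S:=S_1\times S_2$ and $\mathcal B_i:=\{S\}$. For $Q_j\subseteq S_j$, let $\mathrm{br}_i(Q_j)$ be the set of pure best replies to beliefs concentrated on $Q_j$. A pair of non-empty sets with $Q_i=\mathrm{br}_i(Q_j)$ for both players is a **tight curb set** (Basu and Weibull 1991). Every strict Nash equilibrium gives one.

In a type structure, let $R_i^1$ be the set of pairs $(s_i,t)$ such that $s_i$ is a best reply to the marginal of $\beta_i(t)$ on $S_j$. Let $R_i^{n+1}$ be the set of pairs in $R_i^n$ whose type assigns probability one to the event $(s_j,t_j)\in R_j^n$. Then $R_i:=\bigcap_nR_i^n$ expresses rationality and common belief in rationality. The **prediction** of the structure is the pair of projections of $R_1$ and $R_2$ on the strategy sets.

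**Corollary 2.** *Fix a finite two-player game with ordinary beliefs. Let $T_1$ and $T_2$ be Souslin spaces, neither of which is $\sigma$-compact. The non-empty predictions of complete and continuous structures on $(T_1,T_2)$ are exactly the tight curb sets. If some strategy is never a best reply, the empty prediction occurs as well.*

*Proof.* A pair $(s_i,t)$ is in $R_i$ if and only if it is in $R_i^1$ and $t$ is certain of $R_j$. By (4.1) and induction, membership depends only on $s_i$ and $h_i(t)$.

Let $Q$ be the prediction of a complete structure. Clearly $Q_i\subseteq\mathrm{br}_i(Q_j)$. Conversely, every belief on $Q_j$ is the marginal of a finitely supported measure on $R_j$, and by completeness some type holds this measure. Hence $Q_i=\mathrm{br}_i(Q_j)$.

Now let $Q$ be a tight curb set or the empty pair. Using the sets $R_i$ of the canonical structure, define the Borel sets

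$$A_i:=\{x\in H_i:(s_i,x)\notin R_i\text{ for all }s_i\notin Q_i\}.$$

If $x\in\Phi_i(A_j)$ and $(s_i,x)\in R_i$, then $x$ is certain of $Q_j$, so $s_i\in\mathrm{br}_i(Q_j)=Q_i$. Thus $\Phi_i(A_j)\subseteq A_i$.

Next we exhibit a finite structure with prediction $Q$. If $Q$ is non-empty, let $Q_i$ be the type set of player $i$. For each $q\in Q_i$, choose a belief $\pi_q$ on $Q_j$ to which $q$ is a best reply. Type $q$ assigns probability $\pi_q(q')$ to the co-player choosing $q'$ and having type $q'$. Then $(q,q)\in R_i$, and all best replies of type $q$ lie in $Q_i$. If $Q$ is empty, take one type per player, each certain of a profile that includes a strategy which is never a best reply.

In both cases the range of the finite structure lies in $(A_1,A_2)$. Lemma 5 and Theorem 2 give a complete and continuous structure on $(T_1,T_2)$ whose range lies between that range and $(A_1,A_2)$. Its prediction is $Q$. ∎

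The last assertion of Corollary 2 recovers the phenomenon found by Friedenberg and Keisler (2021), with continuous belief maps on any prescribed type sets of this kind.

Finally, union stability enters the proof of Theorem 2 only through Lemma 3, but it cannot simply be dropped.

**Example.** Let $S:=\mathbb Z/7\mathbb Z$. Let $\mathcal B_1$ consist of the sets

$$B_{u,e}:=\{u,u+e\},\qquad C_{u,e}:=\{u,u+e,u+2e\},\qquad u\in S,\ e\in\{1,2,4\}.$$

These sets are distinct. Doubling permutes $\{1,2,4\}$, and the pairs contained in $C_{u,e}$ are $B_{u,e}$, $B_{u+e,e}$ and $B_{u,2e}$. Hence $\mu^*(\cdot|B_{u,e})=\mu^*(\cdot|C_{u,e})=\delta_u$ defines a CPS on $S$.

Consider the neighborhood of $\mu^*$ formed by the CPSs $\mu$ with $\mu(u|B_{u,e})>1/2$ and $\mu(u|C_{u,e})>0$ for all $u$ and $e$. For such a $\mu$, put

$$\xi_{u,e}:=\mu(u+e|B_{u,e})/\mu(u|B_{u,e})\in[0,1).$$

The chain rule inside $C_{u,e}$ gives $\xi_{u,2e}=\xi_{u,e}\,\xi_{u+e,e}$. So the largest of these numbers is at most its own square, and they all vanish. Therefore $\mu=\mu^*$.

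Thus $H_1^1$ is an infinite space with an isolated point, and it is not a continuous image of a connected space. Hilbert space $\ell^2$ is connected, Polish and not $\sigma$-compact. Yet, for these conditioning events, $(\ell^2,\ell^2)$ carries no complete and continuous structure.

In this example the type sets are not admissible. We do not know whether the conclusion of Theorem 2 holds for arbitrary conditioning events when admissibility is assumed.
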